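# Topological Overlap: the limits of spreading constraints in VLSI layout

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to log log factors, the integrality gap of Vempala's linear programming relaxation for laying out a graph on a grid with small maximum edge length. For each fixed dimension $d\ge2$ and infinitely many $n$, we construct an $n$-vertex graph of maximum degree 3 on which the relaxation has value $O(1)$, although every layout has an edge of length $\Omega((\log n)^{1+1/d}/(\log\log n)^{1/d})$. We also prove that the gap is always $O((\log n)^{1+1/d})$. In the plane the right exponent is therefore 1.5, where the original analysis gave 3.5. If edges must be routed as edge-disjoint wires in the plane (with crossings allowed), our graphs need a wire of length $\Omega(\log^3 n/\log\log n)$, while $O(\log^3 n)$ suffices for every graph of degree at most 4 whose relaxation has value $O(1)$. The main tool is a version of Gromov's overlap property in which the heavily covered point must come from a prescribed set.

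## 1 Introduction

Suppose that a circuit can be laid out in the plane with short wires. Then only $O(r^2)$ of its components can be within $r$ connections of any one component, since there is no room for more. Vempala [16] showed that this obstruction, expressed as a linear program with *spreading constraints*, is the only one up to polylogarithmic factors. We ask how large those factors have to be.

*If a graph satisfies the spreading constraints, how short can its longest edge be made by placing its vertices on a grid?*

*How short can it be made if the edges must also be routed as **disjoint** wires?*

The first question asks for the integrality gap of the relaxation. The second asks for the accuracy of the test proposed in the last section of [16] for deciding whether given wire lengths can be realized.

The algorithm of [16], which builds on Feige's volume-respecting embeddings [7], bounds the gap in $d$ dimensions by $O((\log n)^{2.5+2/d})$. Substituting the embeddings of Krauthgamer, Lee, Mendel and Naor [14] lowers the exponent to $1.5+2/d$. For $d\ge 2$, the best lower bounds we know of come from expander graphs. An expander has gap $\Omega(\log n)$, and a suitably subdivided expander satisfies the constraints but needs disjoint wires of length $\Omega(\log^2n)$. If the dimension of the grid may be raised to $O(d\log d)$, graphs of growth rate $d$ have layouts with unit edges [13]. Here the dimension is fixed.

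We show that these expander examples are not the worst ones. For every fixed $d\ge2$, the gap is

$$\Omega\left(\frac{(\log n)^{1+1/d}}{(\log\log n)^{1/d}}\right)\ \text{ for infinitely many } n,\qquad\text{and}\qquad O\left((\log n)^{1+1/d}\right)\ \text{ for all } n$$

(Theorems 2 and 4). So no way of rounding the relaxation, whatever its running time and whatever it does to the total edge length, can bring the exponent in the plane below 1.5. For edge-disjoint wires in the plane, and graphs of degree at most 4 whose relaxation has constant value, the corresponding bounds are $\Omega(\log^3n/\log\log n)$ and $O(\log^3n)$ (Theorems 3 and 5). Our upper bounds are existence statements; we do not analyze running times.

An expander creates a spot that is crowded by a factor of $\log^dn$. Our plan is to force about $\log n/\log\log n$ such spots, of different scales, to lie on top of one another. Accumulating density over scales goes back to the Cantor combs of Chung and Seymour [3], and expanders were composed over scales, for a different purpose, in [10]. On a line, a path has to pass over every point between its ends. In the plane this mechanism disappears: the edges of an expander can be steered around the few small places where the next scale lives.

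We therefore use the bounded-degree complexes of [12, 6], which have Gromov's *topological overlap* property [8]: every continuous map to $\mathbb R^d$ covers some point with a constant fraction of the simplices. Overlap has been used before as an obstruction to thick embeddings in higher dimensions [6, 9]. By itself it does not say where the point is. Our main observation is that, for maps arising from good layouts, the point can be found in *any* sufficiently dense set. We apply this to the set of crowded spots produced at the previous scale.

Section 2 recalls the relaxation and Section 3 develops the topological tools. The examples are built in Section 4 and analyzed in Section 5. Section 6 proves the upper bounds, and Section 7 lists what remains open.

## 2 The Relaxation

Fix $d\ge2$. Implied constants depend only on $d$. We use the $L_\infty$ norm on $\mathbb R^d$, which affects only constants. Balls $B(v,r)$ are closed unless stated otherwise.

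A *layout* of $G=(V,E)$ is an injection $V\to\mathbb Z^d$. A *wired layout* ($d=2$) also routes each edge along the grid lines. Wires share no grid edge, pass through no vertex, and meet only at common ends or at right-angle crossings. Crossings have to be allowed, as in Thompson's model [15], since otherwise only planar graphs could be wired.

Let $LP(G)$ be the least $b$ for which there is a metric $x$ on $V$ with

$$
\begin{array}{ll}
x_{uv}\le b&\forall\, uv\in E,\\
x_{uv}\le 2n^{1/d}&\forall\, u,v\in V,\\
\sum_{v\in S}x_{uv}\ge|S|^{1+1/d}&\forall\, u\in V,\ S\subseteq V\setminus\{u\}.
\end{array}
$$

These are the constraints of [16], which are stated there up to constant factors. We include the factor 2 so that the diameter bound leaves room for the spreading constraints.

**Lemma 1** *(a) In a feasible metric, $|B(v,r)|\le2r^d$ for all $r\ge1$. (b) If every ball of radius $r\ge1$ in a connected graph $G$ has at most $Ar^d$ vertices, then $LP(G)\le2A^{1/d}$.*

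**Proof.** For (a), take $S=B(v,r)\setminus\{v\}$ to get $r|S|\ge|S|^{1+1/d}$. For (b), let $x=\min(2A^{1/d}\operatorname{dist}_G,\,2n^{1/d})$. The $t$-th nearest vertex to $u$ is at $x$-distance at least $2t^{1/d}$, and $\sum_{t\le m}2t^{1/d}\ge m^{1+1/d}$. □

## 3 Topological overlap

We call the $d$-simplices of a $d$-dimensional complex its *facets*. The next theorem is due to Kaufman, Kazhdan and Lubotzky [12] for $d=2$ and to Evra and Kaufman [6, Theorem 1.3] in general. It relies on the criterion of [8, 4].

**Theorem 1** *There are a constant $\gamma>0$ and arbitrarily large finite pure $d$-dimensional simplicial complexes $X$, with each vertex in $O(1)$ simplices, that have the following property. If $X$ has $N$ facets, then for every continuous $g:X\to\mathbb R^d$ some point lies in $g(\sigma)$ for at least $\gamma N$ facets $\sigma$.*

The following lemma lets us prescribe the candidates for this point.

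**Lemma 2** *Let $X$ be as in Theorem 1 and let $f:X\to\mathbb R^d$ be continuous. Tile $\mathbb R^d$ by a grid of closed cubes of side $r$, and mark an interior point $p_Q$ in each cube $Q$ that meets $f(X)$. Suppose that each ball of radius $3r$ meets $f(\partial\sigma)$ for at most $T$ facets $\sigma$. Then some marked point lies in $f(\sigma)$ for at least $(\gamma N-T-d)/(d+1)$ facets.*

**Proof.** Choose $\eta>0$ so small that each $B(p_Q,\eta)$ is interior to $Q$, and meets $f(\sigma)$ only if $p_Q\in f(\sigma)$. Stretching along the rays from $p_Q$ gives a continuous map $Q\to Q$ that fixes $\partial Q$ and sends $Q\setminus B(p_Q,\eta)$ into $\partial Q$. Together with the identity on unmarked cubes, these maps define a continuous $h:\mathbb R^d\to\mathbb R^d$.

Assign distinct numbers $t_\sigma\in(0,r)$ to the facets, and write $\mathbf 1=(1,\dots,1)$. For $z\in\sigma$ put

$$g(z)=h(f(z))+\beta_\sigma(z)\,t_\sigma\mathbf 1,\qquad \beta_\sigma(z)=\min\left\{1,\frac{\operatorname{dist}(f(z),f(\partial\sigma))}{r}\right\}.$$

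Since $\beta_\sigma$ vanishes on $\partial\sigma$, the map $g$ is continuous on $X$. Also $|g-f|\le2r$. By Theorem 1 there is a point $y$ such that at least $\gamma N$ facets $\sigma$ contain a point $z_\sigma$ with $g(z_\sigma)=y$. These facets are of three kinds.

1. $\beta_\sigma(z_\sigma)<1$. Then $f(\partial\sigma)$ meets $B(y,3r)$. There are at most $T$ such facets.
2. $\beta_\sigma(z_\sigma)=1$ and $y-t_\sigma\mathbf 1$ lies on a hyperplane of the grid. Each coordinate allows at most one value of $t_\sigma$, so there are at most $d$ such facets.
3. $\beta_\sigma(z_\sigma)=1$ and $y-t_\sigma\mathbf 1=h(f(z_\sigma))$ is interior to a cube $Q$. Then $f(z_\sigma)\in B(p_Q,\eta)$, and so $p_Q\in f(\sigma)$.

The segment $\{y-t\mathbf 1:0<t<r\}$ meets the interiors of at most $d+1$ cubes. One of them accounts for at least a $1/(d+1)$ fraction of the third kind. □

To obtain a dense set of marks, we use the fact that a cube which is not compressed too much must cover a solid region. Qualitative statements of this type are known for Lipschitz regular maps; see [5].

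**Lemma 3** *Let $m\ge1$ be an integer and let $f:[0,m\rho]^d\to\mathbb R^d$ be 1-Lipschitz. If the preimage of every ball of radius $4\rho$ has volume less than $m\rho^d/2$, then the image of $f$ contains a cube of side $\rho$.*

**Proof.** Otherwise each cube of a grid of width $\rho$ has an interior point outside the compact image. Projecting radially from these points gives a continuous map $g$ into the $(d-1)$-skeleton of the grid, with $|g-f|\le\rho$.

The image of $g$ has dimension at most $d-1$. So it has a finite open cover by sets of diameter at most $\rho$, with no point in more than $d$ of them. The connected components of their preimages form an open cover of the domain of multiplicity at most $d$. By Lebesgue's covering theorem, some component $Z$ meets two opposite faces of the domain.

Thus $Z$ contains at least $m/2$ points at mutual distance at least $2\rho$. The open $\rho$-balls around them are disjoint, and each has volume at least $\rho^d$ in the domain. Since $f(Z)$ has diameter at most $3\rho$, they all map into one ball of radius $4\rho$, a contradiction. □

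## 4 The Construction

We first build a geodesic space with a measure $\mu$, and then turn it into a graph.

Take a complex $X$ from Theorem 1 with $N$ sufficiently large, and make its facets regular simplices of side 1. Add a balanced binary tree of unit arcs whose leaves are the vertices of $X$. Call the result, with its path metric, $X^+$. It has $O(N)$ *cells* (facets and arcs) and diameter $O(\log N)$.

Barycentric coordinates are $O(1)$-Lipschitz on $X^+$. Hence cells are embedded with bounded distortion, and disjoint cells are at distance $\Omega(1)$. As degrees are bounded, a ball of radius $t\ge1$ meets $2^{O(t)}$ cells. We can therefore fix an integer $L=\Theta(\log N)$ such that every ball of radius $L$ meets at most $\sqrt N$ cells. Set

$$\lambda=L^d/N,\qquad q=L^{2d+3},\qquad s_j=q^{5j}.$$

Let $k$ be the largest integer with $s_k^d\le\sqrt N$. Then $k=\Theta(L/\log L)$.

Let $Y_0$ be a point of measure zero. For $j<k$, write $s=s_j$ and $\ell=qs$, and build $Y_{j+1}$ as follows.

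1. Start with the *frame* $[0,q^4s]^d$, carrying Lebesgue measure.
2. At each point of $s\mathbb Z^d$ in the frame attach a *stem*, an arc of length $s$ and density $\lambda$. At its far end attach a copy of $Y_j$ (by a corner of that copy's frame, if $j>0$).
3. At each point of $q^2s\mathbb Z^d$ in the frame attach a *block*, a copy of $X^+$ scaled by $\ell$, by the root of its tree. Its facets and arcs have density $\lambda$. In addition, its $(d-1)$-simplices carry $\lambda\ell$ times their $(d-1)$-dimensional volume.

Give $Y_{j+1}$ the path metric, and let $Y=Y_k$. Each level uses only polylogarithmically many copies of the previous one. This is why we can afford $k$ levels with a complex of size $N$ at every level.

**Lemma 4** *(a) $Y_j$ has diameter at most $s_j$ and measure at most $s_j^d$.*

*(b) Every ball of radius $r\ge1$ in $Y$ has measure $O(r^d)$.*

*(c) Every open ball of radius $1/2$ in $Y$ has measure $\Omega(\lambda)$. Every ball of radius 3 meets $O(1)$ facets and contains $O(1)$ points of any 1-separated set.*

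**Proof.** A cell of a block has measure $O(\lambda\ell^d)$. So a block has measure $O((L\ell)^d)$, and its diameter is $O(L\ell)\le q^2s$. By induction, $Y_{j+1}$ has diameter $O(q^4s)$ and measure $O((q^4s)^d)$. This gives (a).

For (b), first consider the part of a ball of radius $r\ge1$ that lies in one block. If $r\ge L\ell$, it has measure $O((L\ell)^d)$. If $r<L\ell$, it meets at most $\sqrt N$ cells and has measure $O((L\ell)^d/\sqrt N)=O(1)$, since $L\ell\le s_k$. In both cases the measure is $O(\min(r,q^2s)^d)$.

Among pieces attached to the frame at spacing $t$, a ball of radius $r$ meets at most $(2r/t+1)^d$. If each contributes $O(\min(r,t)^d)$, together they contribute $O(r^d)$. This applies to the blocks and to the stems. By (a), it also applies to the copies of $Y_j$ when $r\ge s/2$. The frame contributes at most $(2r)^d$.

In the remaining case, $r<s/2$ and the ball meets a copy of $Y_j$. It then lies within that copy and its stem. So the best constants $A_j$ in (b) for the spaces $Y_j$ satisfy $A_{j+1}\le\max\{O(1),A_j+2\lambda\}$. Since $k\lambda\le1$, (b) follows.

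For (c), note that $Y$ is a union of cubes, regular simplices and arcs. Each has side at least 1 and density at least $\lambda$, and is embedded with bounded distortion. Degrees are bounded and attachment points are 1-separated, so a ball of radius 3 meets $O(1)$ of these pieces. □

Now let $V_0$ be a maximal 1-separated subset of $Y$. Assign each point of $Y$ to a nearest point of $V_0$, and let $m(v)$ be the measure assigned to $v$. By Lemma 4, $m(v)=\Omega(\lambda)$ and $m(v)=O(1)$.

Join points of $V_0$ at distance at most 3 to get a graph $H$ of bounded degree. Any path in $Y$ is *shadowed* by a walk in $H$: sample the path at steps of length at most 1 and take nearest points of $V_0$. In particular, distances in $H$ and in $Y$ agree up to constant factors.

Let $\Lambda=\lceil\lambda^{-1/(d-1)}\rceil$. Replace each edge of $H$ by a path of $\Lambda$ edges. At each $v\in V_0$ attach, by a corner, a $d$-dimensional grid $\Gamma_v$ with $\lceil\Lambda\, m(v)^{1/d}\rceil$ vertices on a side. Finally, replace each vertex of degree $t>3$ by a path of $t$ vertices, each keeping one of its edges; one of them keeps its name. This is our graph $G$.

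**Lemma 5** *$G$ has maximum degree 3 and $LP(G)=O(1)$. Its number of vertices $n$ satisfies $\log n=\Theta(L)$.*

**Proof.** The last step changes distances and cardinalities by constant factors, so we count before it. Since $\Lambda\le\lambda\Lambda^d=O(\Lambda^dm(v))$, the grid $\Gamma_v$ and the paths at $v$ have $O(\Lambda^dm(v))$ vertices in all. Hence $\Lambda\le n=O(\Lambda^d\sqrt N)$, which gives $\log n=\Theta(L)$.

A ball of radius $r<\Lambda$ meets $O(1)$ paths and grids, and so has $O(r^d)$ vertices. A ball of radius $r\ge\Lambda$ involves only the points $v$ in a ball of radius $O(r/\Lambda)$ in $Y$. By Lemma 4(b) it has $O(\Lambda^d(r/\Lambda)^d)$ vertices. Now apply Lemma 1(b). □

## 5 The Lower Bounds

Call $f:Y_j\to\mathbb R^d$ *$K$-spread* if it is 1-Lipschitz and $\mu(f^{-1}B(y,r))\le Kr^d$ for all $y$ and all $r\ge1$. Say that a facet $\sigma$, of a block at any level, *spans* a point $p$ if $p\in f(\sigma)$ and $f(\partial\sigma)$ misses $B(p,2)$.

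**Lemma 6** *If $f:Y_j\to\mathbb R^d$ is $K$-spread with $K\le L^{2d+2}$, then some point of $f(Y_j)$ is spanned by at least $j\gamma N/(2d+2)$ facets.*

**Proof.** The case $j=0$ is trivial. Let $f$ be $K$-spread on $Y_{j+1}$. By induction, the image of each copy of $Y_j$ contains a point spanned by at least $j\gamma N/(2d+2)$ facets of that copy. Call it the *peak* of the copy.

Since $q>2\cdot4^dK$, Lemma 3 applies to the frame with $m=q$ and $\rho=q^3s$. So the image of the frame contains a cube $W$ of side $q^3s$. Every point of the frame is within $s$ of the foot of a stem, stems have length $s$, and copies have diameter at most $s$. Therefore *every point of $W$ is within $3s$ of a peak*.

Similarly, some block is mapped to within $2q^2s$ of the center of $W$. Consider its copy of $X$, and tile $\mathbb R^d$ by cubes of side $r=8s$. A cube that meets $f(X)$ has its center in $W$, and so has a peak in its interior. Mark one such peak in each of these cubes.

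We next bound the quantity $T$ of Lemma 2. Suppose that $f(\partial\sigma)$ meets $B(y,24s)$. Then some $(d-1)$-simplex of $\sigma$ has a point that is mapped into this ball. The part of that simplex within distance $s$ of the point has measure $\Omega(\lambda\ell s^{d-1})=\Omega(\lambda qs^d)$, and is mapped into $B(y,25s)$. Each $(d-1)$-simplex lies in $O(1)$ facets, so we may take

$$T=O\left(\frac{K}{\lambda q}\right)=O\left(\frac{N}{L^{d+1}}\right).$$

By Lemma 2, some peak lies in the images of at least $(\gamma N-T-d)/(d+1)$ facets of the block. All but at most $T$ of them span it. For large $N$ this leaves at least $\gamma N/(2d+2)$ facets, in addition to those from the peak's own copy. □

### 5.1 Maximum length

**Theorem 2** *For every fixed $d\ge2$ and infinitely many $n$, there is an $n$-vertex graph $G$ of maximum degree 3 with $LP(G)=O(1)$, such that every layout of $G$ in $\mathbb Z^d$ has an edge of length*

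$$\Omega\left(\frac{(\log n)^{1+1/d}}{(\log\log n)^{1/d}}\right).$$

In two dimensions this is a gap of $\Omega(\log^{1.5}n/\sqrt{\log\log n})$.

**Proof.** Let $\pi$ be a layout of the graph $G$ of Section 4 with edges of length at most $b$. For a suitable $D=\Theta(b\Lambda)$, the map $\pi/D$ is 1-Lipschitz on $V_0$ in the metric of $Y$. Extend it to a 1-Lipschitz map $f:Y\to\mathbb R^d$ by setting, in each coordinate,

$$f_i(z)=\min_{v\in V_0}\big(\pi_i(v)/D+\operatorname{dist}(z,v)\big).$$

Let $r\ge1$, and suppose that a point assigned to $v$ is mapped into $B(y,r)$. Then $f(v)\in B(y,r+1)$. Since $\Gamma_v$ has diameter $O(\Lambda)$, all of $\pi(\Gamma_v)$ lies within $O(rD)$ of $Dy$. The grids $\Gamma_v$ are disjoint, $|\Gamma_v|\ge\Lambda^dm(v)$, and $\pi$ is injective. Hence

$$\Lambda^d\mu(f^{-1}B(y,r))=O((rD)^d).$$

In other words, $f$ is $K$-spread with $K=O(b^d)$.

If $K>L^{2d+2}$, then $b=\Omega(L^{2+2/d})$ and we are done. Otherwise Lemma 6 gives a point $p$ spanned by $\Omega(kN)$ facets. In each of them, the interior points within distance 1 of a preimage of $p$ have measure $\Omega(\lambda)$. So

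$$K\ge\mu(f^{-1}B(p,1))=\Omega(kN\lambda)=\Omega(kL^d).$$

Thus $b=\Omega(Lk^{1/d})$, and the theorem follows from Lemma 5. □

### 5.2 Disjoint wires

**Theorem 3** *For $d=2$, every wired layout of the graphs constructed for Theorem 2 has a wire of length $\Omega(\log^3n/\log\log n)$.*

**Proof.** Suppose that all wires have length at most $b$, and define $D$, $f$ and $K$ as above. If $K>L^6$, then $b=\Omega(L^3)$. Otherwise some point $p$ is spanned by $\Omega(kN)$ facets.

Each edge $uv$ of $H$ corresponds to a path $P_{uv}$ from $u$ to $v$ in $G$, and each edge of $G$ lies on $O(1)$ of these paths. For each facet $\sigma$ that spans $p$, take a segment in $\sigma$ from a preimage of $p$ to $\partial\sigma$, and shadow it by a walk in $H$. This walk stays within distance 1 of $\sigma$. Its first vertex is mapped by $f$ into $B(p,1)$, and its last vertex is not.

Following the wires of the corresponding paths $P_{uv}$, we obtain a walk in the grid that leaves the square $B(Dp,D)$. Only $O(D)$ grid edges leave this square. Each lies on at most one wire, each wire serves $O(1)$ edges of $H$, and each edge of $H$ serves $O(1)$ facets by Lemma 4(c). Therefore

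$$kN=O(D)=O(b\Lambda)=O(bN/L^2),$$

and $b=\Omega(kL^2)$. □

## 6 The Upper Bounds

Fix a feasible metric $x$ on $n\ge2$ points. We will find an $O(\log n)$-Lipschitz map $V\to\mathbb R^d$ with $O(\log n)$ points in every unit cube. The map shifts clusters of points at each scale.

The clusters come from Leighton–Rao region growing. Their boundary widths are governed by local growth ratios, and they are taken in order of these ratios, following [14, 1]. The shifts are chosen by the rounding method of Beck and Fiala [2] (see also [11]), so that each scale adds only a constant to the density.

Let $r_j=8^j$, let $J$ be least with $r_J\ge2n^{1/d}$, and let $a=8^{2d+2}$.

**Lemma 7** *There are weights $w_0\equiv1,w_1,\dots,w_J$ on $V$ and, for each level $1\le j\le J$, a family $\mathcal F_j$ of functions $V\to[0,1]$, with the following properties.*

1. *The functions in $\mathcal F_j$ have disjoint supports, each inside a ball of radius $4r_j$.*
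2. *$w_j(B(v,R))\le4R^d$ for all $v$ and all $R\ge r_j$.*
3. *$w_j(v)\ge1$. Moreover $w_j(v)\ge a\,w_{j-1}(v)$ unless $\varphi(v)=1$ for some $\varphi\in\mathcal F_j$.*
4. *$\sum_j\sum_{\varphi\in\mathcal F_j}r_j|\varphi(u)-\varphi(v)|=O(x_{uv}\log n)$ for all $u,v$.*

**Proof.** Let $\varepsilon=1/(8a7^d)$. At level $j$ write $w=w_{j-1}$ and $r=r_j$, and let

$$h(z)=\left\lceil\log_{1+\varepsilon}\frac{2w(B(z,3r))}{w(B(z,r))}\right\rceil.$$

Start with $U=V$. While $U$ is nonempty, pick $z\in U$ with the least value $h=h(z)$, and put $M(t)=w(B(z,r))+w(U\cap B(z,t))$. Since $M(3r)\le(1+\varepsilon)^hM(2r)$, some $t\in[2r,3r-r/h]$ has $M(t+r/h)\le(1+\varepsilon)M(t)$. Call $C=U\cap B(z,t)$ a *core*, and the rest of $U\cap B(z,t+r/h)$ its *shell*. Delete both from $U$, and add to $\mathcal F_j$ the function

$$\varphi(v)=\max\{0,\ 1-2h\operatorname{dist}(v,C)/r\}.$$

Later cores are more than $r/h$ from $C$, and their values of $h$ are no smaller. This gives (1).

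Set $w_j=1+\varepsilon w$ on cores and $w_j=1+(\varepsilon+a)w$ on shells. This gives (3).

We prove (2) by induction, starting from Lemma 1(a). A shell has $w$-weight at most $\varepsilon(w(B(z,r))+w(C))$. The balls $B(z,r)$ are pairwise disjoint, and so are the cores. If the shell meets $B(v,R)$, then both $B(z,r)$ and $C$ lie in $B(v,7R)$. Hence

$$w_j(B(v,R))\le2R^d+4\varepsilon R^d+2a\varepsilon\cdot4(7R)^d\le4R^d.$$

For (4), suppose that $\varphi(v)>0$. Then $v$ is within $r/2$ of some $z'\in C$, and $h\le h(z')=O(H_j(v))$, where

$$H_j(v)=1+\log\frac{w_{j-1}(B(v,4r_j))}{w_{j-1}(B(v,r_j/2))}.$$

So level $j$ contributes $O((H_j(u)+H_j(v))x_{uv})$ to the sum in (4). Since $4r_j=r_{j+1}/2$ and $w_{j-1}\le w_j/\varepsilon$, the sum $\sum_jH_j(v)$ telescopes to at most $O(J)+\log w_J(V)=O(\log n)$. □

For a smooth, compactly supported function $\psi$ on $\mathbb R^d$, define

$$\|\psi\|_{(r)}=\sum_{|\alpha|\le2d+2}r^{|\alpha|-d}\,\|\partial^\alpha\psi\|_{L^1}.$$

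**Lemma 8** *We have $\sup|\psi|=O(\|\psi\|_{(r)})$. Moreover, let $\Psi_1,\dots,\Psi_t$ be random functions of this kind, each taking finitely many values, all of norm $\|\cdot\|_{(r)}$ at most 1. Then one can choose a value $\psi_i$ of each $\Psi_i$ so that $\sup|\sum_i(\psi_i-\mathbf E\Psi_i)|=O(1)$.*

**Proof.** By scaling we may take $r=1$. Take a smooth $\chi$, supported in $(-1,1)^d$, whose integer translates sum to 1. For $z,\xi\in\mathbb Z^d$, let $c_{z,\xi}$ be the $\xi$-th Fourier coefficient of $\chi(\cdot-z)\psi$ on $z+[-1,1]^d$. Let $\mathcal T\psi$ list the real and imaginary parts of the numbers $(1+|\xi|)^{d+1}c_{z,\xi}$. The series $\sum_\xi(1+|\xi|)^{-d-1}$ converges. So Fourier inversion, and $2d+2$ integrations by parts, give respectively

$$\sup|\psi|=O(\|\mathcal T\psi\|_{\ell_\infty}),\qquad\|\mathcal T\psi\|_{\ell_1}\le\beta\|\psi\|_{(1)},$$

with $\beta=O(1)$. This proves the first claim.

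Form a matrix with one column $\mathcal T\psi$ for each value $\psi$ of each $\Psi_i$. Give each column a variable, initially its probability. Suppose that $m>0$ variables are fractional. The variables of each $\Psi_i$ sum to 1, so at most $m/2$ indices $i$ are involved. Fewer than $m/2$ rows have absolute sum greater than $2\beta$ on the fractional columns.

We can therefore move the fractional variables, preserving these sums and the values of these rows, until one more variable becomes 0 or 1. Repeat until none is fractional. A row changes only after its absolute sum on the fractional columns has dropped to at most $2\beta$, and so it changes by at most $2\beta$ in all. The first displayed inequality completes the proof. □

**Lemma 9** *There is an $O(\log n)$-Lipschitz map $f:(V,x)\to\mathbb R^d$ that sends $O(\log n)$ points into every unit cube.*

**Proof.** Let $\kappa$ be a smooth probability density that is supported on $[-1,1]^d$ and positive in its interior. Take independent vectors with density $\kappa$: one vector $g_\varphi$ for each function at each level of Lemma 7, and one more, $g_0$. Put

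$$u_j(v)=r_j\sum_{\varphi\in\mathcal F_j}\varphi(v)g_\varphi,\qquad f=\sum_{j=1}^Ju_j.$$

By property (4), $f$ is $O(\log n)$-Lipschitz for every outcome.

Let $\psi_{j,v}$ be the density of $g_0+u_1(v)+\dots+u_j(v)$. Let $i\le j$ be the last level at which some $\varphi(v)$ equals 1, with $i=0$ if there is none. The sum has an independent summand distributed as $r_ig_0$, so $\|\partial^\alpha\psi_{j,v}\|_{L^1}=O(r_i^{-|\alpha|})$. By property (3),

$$\|\psi_{j,v}\|_{(r_j)}=O(a^{j-i}/r_j^d)=O(w_j(v)/r_j^d).\tag{$*$}$$

We fix the vectors $g_\varphi$ level by level, from the top. When the levels above $j$ have been fixed, let

$$\Phi_j(y)=\sum_v\psi_{j,v}\Big(y-\sum_{i>j}u_i(v)\Big).$$

By $(*)$, property (2) and Lemma 8, $\sup\Phi_J=O(1)$.

The function $\Phi_j$ is the expectation of $\Phi_{j-1}$ over the vectors of level $j$. Group the terms of $\Phi_{j-1}$ according to the support in $\mathcal F_j$ that contains $v$. Terms outside all supports do not depend on level $j$. Each group depends on a single $g_\varphi$, and by $(*)$, (1) and (2) it has norm $\|\cdot\|_{(r_{j-1})}=O(1)$.

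By uniform continuity, we may replace the distribution of each $g_\varphi$ by a finitely supported one, with an arbitrarily small uniform change in the expectation. Lemma 8 then fixes level $j$ so that $\sup\Phi_{j-1}\le\sup\Phi_j+O(1)$.

At the end, $\Phi_0(y)=\sum_v\kappa(y-f(v))=O(\log n)$ for every $y$. Taking $y$ to be the center of a unit cube bounds the number of points in that cube. □

**Theorem 4** *For fixed $d\ge2$ and every feasible metric $x$, there is a layout $\pi$ in $\mathbb Z^d$ such that, for all $u,v$,*

$$|\pi(u)-\pi(v)|=O\left(x_{uv}(\log n)^{1+1/d}\right).$$

**Proof.** As in the last step of the algorithm of [16], scale the map of Lemma 9 by $\Theta((\log n)^{1/d})$, and give the points of each former unit cube distinct grid points inside it. The additive error is absorbed, because $x_{uv}\ge1$ for $u\ne v$. □

**Theorem 5** *For $d=2$, every graph of maximum degree at most 4 has a wired layout with wires of length $O(LP(G)^2\log^3n)$.*

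**Proof.** Let $b=LP(G)$ and take $f$ from Lemma 9. Tile the plane by squares of side $\Theta(b\log n)$, so that the ends of each edge fall in equal or touching tiles. A tile holds $O(b^2\log^3n)$ vertices. Assign each edge to the tile of one of its ends. Color the vertices and edges greedily with $M=O(b^2\log^3n)$ colors, so that any two that are within ten tiles of each other get different colors.

Replace each tile by a $5M\times5M$ piece of the grid. An object of color $c$ owns the $c$-th group of five rows and the $c$-th group of five columns through its piece. Place each vertex at the center of its own $5\times5$ square. Its wires leave by four routes: one step left; one step right; one up and two right; one down and two left. Each wire is then in a column of its own, which it follows to the middle row owned by its edge. The two halves of the edge are joined along that row.

A wire stays within one tile of its edge's tile, so it has length $O(M)$. Nearby objects own different rows and columns, so wires meet only at common ends or at crossings. □

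The test in [16] subdivides each edge according to its prescribed length and then checks the spreading constraints, up to constant factors. If a graph of degree at most 4 passes, Theorem 5 gives wires that are at most $O(\log^3n)$ times longer than prescribed, where $n$ counts the vertices after subdivision. By Theorem 3 the exponent 3 cannot be lowered, even when all the prescribed lengths are equal.

## 7 Further work and open questions

Our bounds are apart by a factor of $(\log\log n)^{1/d}$ for layouts and $\log\log n$ for wired layouts. The construction has only $\log n/\log\log n$ levels, because its consecutive scales differ by a polylogarithmic factor, whereas the rounding pays at each of $\log n$ scales. We do not know which count is the right one for $d\ge2$.

The examples limit what can be certified by the spreading constraints. They are not hardness results, and they do not rule out better approximations from stronger relaxations, such as semi-definite ones. They also depend on expansion in an essential way. It would be interesting to find the gap on the two-dimensional grid for planar graphs and for trees.
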